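\documentclass[12pt,aps]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\smallskip\noindent\emph{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Critical amplitude of an official publicity campaign on a social network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Neirotti's phase model of $M$ voters exposed to a publicity campaign, with independent uniform liberal initial opinions and generic parameters in a range that includes his. The parameters fix the number $r$ of converted neighbors needed to convert a voter, and an instability rate $\mu$. We prove that on networks of bounded degree the critical amplitude at a fixed frequency cannot decay faster than $M^{-1/\beta}$, where $\beta=r-r(r-1)/(2\mu)$. The proposed $1/M$ law therefore fails when $r\ge2$. The exponent is attained on bounded-degree networks whose $r$-cliques are plentiful and almost all able to start a global cascade, such as lattices with box neighborhoods in up to three dimensions. For these networks we obtain the limit law of the critical effort for weak campaigns of any shape, and we show that the critical amplitude of a slow sinusoidal campaign is a staircase with $r$ steps.
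\end{abstract}
\maketitle

\emph{Introduction.} In this letter we ask how much publicity is needed to bring a whole society to the official position, and how the answer depends on the size of the society, on its network and on the timing of the campaign. We work in the model of Neirotti \cite{N20,N18}, where each voter is a perceptron that learns from a social rule and from its neighbors, and settles into a conservative or a liberal attitude.

Reference \cite{N20} follows the most conservative voter, under the hypothesis that the others will be drawn after it. It concludes that the critical amplitude of a fast periodic campaign decays as $1/M$, and it finds numerically a crossover to an expensive regime at frequencies of order $M^{-1/2}$. Interaction delays were added in \cite{N23}. Here we analyze the interacting system without that hypothesis.

The natural comparison is with threshold contagion, or bootstrap percolation, where an agent is converted by $r$ converted neighbors \cite{Gra,CLR,Watts,CM}. For supercritical growth on the square lattice, Gravner and Griffeath \cite{GG} showed that sparse independent seeds act through rare nuclei. The nucleation exponent is then an integer, the size of the smallest set that grows. Continuous opinion dynamics that reproduce the threshold cascade of a prescribed seed set were constructed in \cite{ZL,Bel}, and synchronized noise-driven escapes of coupled bistable units were studied in \cite{ACT}.

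In our problem the seeds are made by the dynamics, and they are strongly dependent. An undecided voter keeps its neighbors undecided, which gives the campaign more time to act on them. Each link inside a nucleus lowers the exponent by $1/\mu$, so that $r$ is replaced by $r-r(r-1)/(2\mu)$. We first compare the model with threshold contagion on an arbitrary network (Theorem 1). We then show that no network of bounded degree has a smaller exponent (Theorem 2). On networks with many contagious cliques we find the exact limit law (Theorem 3) and the dependence on frequency (Theorem 4).

We begin with the model. The agents form a set $V$ of size $M$, and agent $a$ listens to a set of neighbors $\mathbb N_a\subset V\setminus\{a\}$. The network may be directed. The disagreement of $a$ with the social rule is a phase $\theta_a\in[0,\pi)$, which obeys
\begin{equation}
\dot\theta_a=F(t,\theta_a)-\sum_{c\in\mathbb N_a}P(\theta_a-\theta_c),\qquad
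F(t,\theta)=g[\kappa\sin\theta-1-u(t)],
\label{model}
\end{equation}
where $P(x)=\sin\max(x,0)$. An agent that reaches the conservative point $\theta=0$ remains there and is called \emph{converted}. A \emph{campaign} is a measurable function $u:[0,\infty)\to[0,1]$ that is not almost everywhere zero. We write $\mathcal C(u)$ for the set of agents that it eventually converts.

Up to the unit of time, (\ref{model}) is the phase equation of \cite{N20}, without the quadratic approximation made there. In that notation $u=Av(\omega t)$ and $g=\nu\lambda_o/(1+\lambda_o\kappa)<\nu/\kappa$, where $\nu$ is the mean degree and $\lambda_o$ is the rate of change of the rule. We take (\ref{model}) as given and do not revisit its derivation from the learning algorithm.

Throughout we assume that
\[
1<\kappa\le 9/8,\qquad g>0,\qquad g(\kappa-1)\notin\mathbb Z .
\]
The value used in \cite{N20} is $\kappa=1.12282$. The unstable point of an isolated agent is $\theta_*=\arcsin(1/\kappa)$. As in \cite{N20}, the initial phases are independent and uniform on the liberal basin $(\theta_*,\pi)$. We define
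\begin{equation}
\mu=g\sqrt{\kappa^2-1},\quad r=\lceil g(\kappa-1)\rceil,\quad
A_k=\kappa-1-\frac kg,\quad
\beta_k=\sum_{j=0}^{k-1}\Big(1-\frac j\mu\Big),
\end{equation}
and $\beta=\beta_r$. Then $A_0>\dots>A_{r-1}>0$, and
\begin{equation}
\mu\ge\sqrt{17}\,g(\kappa-1)>4.1\,(r-1).\label{mu}
\end{equation}
The \emph{effort} of a campaign is its discounted intensity,
\begin{equation}
\eps(u)=g\int_0^\infty \e^{-\mu t}u(t)\,dt .
\end{equation}

Let $S(p)=\{a:\theta_a(0)\le\theta_*+p\}$. For $S\subset V$, let $[S]_k$ be the set obtained from $S$ by repeatedly adding any agent that has at least $k$ neighbors in the current set. We call $S$ \emph{contagious} if $[S]_r=V$.

Two facts follow directly from (\ref{model}). An agent whose phase falls below $\theta_*$ is converted. An unconverted agent with at least $k$ converted neighbors satisfies
\begin{equation}
\dot\theta_a\le(g\kappa-k)\sin\theta_a-g-gu\le g\,[\max(A_k,-1)-u].\label{push}
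\end{equation}
Since $A_r<0$, any $r$ converted neighbors suffice to convert it.

Differential inequalities below hold almost everywhere, and scalar comparisons follow from Gronwall's lemma. Absorption does not disturb them, because a converted agent satisfies (\ref{model}) with $\ge$. We also use that an order statistic of finitely many Lipschitz functions has, almost everywhere, the derivative of any function that realizes it. Up to the end of Theorem 1 the constants $C$ depend only on $\kappa$.

Our clock will be an isolated agent that starts at the unstable point. Let $\dot\xi=F(t,\xi)$ and $\xi(0)=\theta_*$, and let $T$ be the time at which $\xi$ is absorbed at $0$. The smallest phase feels no pull, so $y_a\equiv\theta_a-\xi\ge0$ for every $a$. On $[0,T]$ the displacement $w=\theta_*-\xi\ge0$ satisfies
\[
\mu w+gu\le\dot w\le\mu w+\tfrac12g\kappa w^2+gu .
\]
Hence $T<\infty$, $w(t)\le\theta_*\e^{-\mu(T-t)}$ and $\int_0^tw\le w(t)/\mu$. Integrating both inequalities, with $\eps=\eps(u)$, gives
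\begin{equation}
\eps-\frac g\mu\|u\|_\infty\e^{-\mu t}\le\e^{-\mu t}w(t)\le\eps\,\e^{Cw(t)},
\qquad C^{-1}\eps\le\e^{-\mu T}\le C\eps .\label{clock}
\end{equation}
The second pair of bounds comes from the first at $t=T$.

Call a Lipschitz function $m$ with $\xi\le m\le\pi$ \emph{$j$-pulled} if
\[
\dot m\ge F(t,m)-j\sin(m-\xi)\quad\text{wherever } m<\pi/2 .
\]
For example, if every agent of a set $U$ has at most $j$ neighbors outside $U$, then $\min_{a\in U}\theta_a$ is $j$-pulled. Such sets play the part of the cohesive sets of Morris \cite{Morris}.

\stm{Lemma 1.} Let $m$ be $j$-pulled, $y=m-\xi$ and $\delta=\frac14\cos\theta_*$.

(a) Let $j\le3\mu/4$. For $t\le T$, wherever $y<2\delta$,
\begin{equation}
\dot y\ge(\mu-j)y-\tfrac12g\kappa y^2 .\label{logistic}
\end{equation}
If $s\le t\le T$ and $y(t)\le\delta$, then $y(s)\le2y(t)\e^{-(\mu-j)(t-s)}$.

(b) There is $\tau>0$, with $\mu\tau$ depending only on $\kappa$, such that the following holds for $T_0\equiv T-\tau$. If $j<r$, $u\le A_j$, $T_0\ge0$ and $y(T_0)\ge\delta$, then $m\ge\pi/2$ on $[T,\infty)$.

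\pf Since $\xi\le\theta_*$, for $m<\pi/2$ we have
\[
\dot y\ge g\kappa[\sin(\theta_*+y)-\sin\theta_*]-j\sin y .
\]
As $\theta_*+2\delta<\pi/2$, this gives (\ref{logistic}). Because $\mu-j\ge g\kappa\delta$, the right side of (\ref{logistic}) is nonnegative for $y<2\delta$. Thus $y(t)\le\delta$ implies $y\le\delta$ on $[s,t]$. If $y(s)>0$, the linear inequality for $1/y$ gives
\[
\frac1{y(t)}\le\frac{\e^{-(\mu-j)(t-s)}}{y(s)}+\frac1{2\delta},
\]
and (a) follows.

In (b) we have $j\le g(\kappa-1)$. Hence $\dot y\ge gh(y)$ while $m<\pi/2$ and $t\le T$, where
\[
h(y)=\big[\sqrt{\kappa^2-1}-(\kappa-1)-\tan(y/2)\big]\sin y .
\]
At $y_0=\pi/2-\theta_*$ this equals $(\kappa-1)(1-\cos\theta_*)>0$. So $h>0$ on $[\delta,y_1]$ for some $y_1\in(y_0,\pi/2)$. Put $\tau_1=y_1/(g\min_{[\delta,y_1]}h)$, and choose $\tau>\tau_1$ with $\theta_*\e^{-\mu(\tau-\tau_1)}\le y_1-y_0$. If $m$ stayed below $\pi/2$ on $[T_0,T_0+\tau_1]$, then $y$ would reach $y_1$ in that interval. At that moment $m=\theta_*-w+y_1\ge\pi/2$, a contradiction. Once $m$ has reached $\pi/2$ it cannot fall below it, since $F(t,\pi/2)\ge j$. \eop

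\stm{Theorem 1 (comparison with threshold contagion).} On any network, for any initial phases in $(\theta_*,\pi)$, any $1\le k\le r$ and any campaign $u\le A_{k-1}$ of effort $\eps$,
\[
\big[S(\eps/C)\big]_r\ \subset\ \mathcal C(u)\ \subset\ \big[S(C\eps^{1-(k-1)/\mu})\big]_k ,
\]
where $C$ depends only on $\kappa$.

\pf Concavity of the sine gives $\dot y_a\le(\mu+g\kappa w)y_a$ on $[0,T]$. By (\ref{clock}), $\theta_a(T)$ is at most a constant times $y_a(0)/\eps$. So for large $C$ the agents of $S(\eps/C)$ are below $\theta_*$ at time $T$. The first inclusion now follows from (\ref{push}).

Let $U$ be the complement of the set on the right. If $T_0<0$, then $\eps$ is bounded below and $U$ is empty for large $C$. Otherwise $\min_U\theta_a$ is $(k-1)$-pulled, and for large $C$ it starts with $y(0)>2\delta\e^{-(\mu-k+1)T_0}$. Lemma 1(a) gives $y(T_0)>\delta$, and Lemma 1(b) shows that no agent of $U$ is converted. \eop

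This already shows that a large population need not make a campaign cheap. On the complete graph with $\lambda_o$ fixed, $r$ is proportional to $M$. Take $k=\lceil r/2\rceil$, so that $A_{k-1}\ge(\kappa-1)/2$. With probability tending to one, every campaign below a small fixed intensity has fewer than $k$ seeds in the upper bound, and it fails. The same conclusion holds on random $\nu$-regular graphs with $\nu$ fixed and $2\le r\le\nu-2$. There, independent seeds of a small enough fixed density are with high probability not contagious \cite{BP}.

The two bounds of Theorem 1 have different exponents when $k\ge2$. The next result identifies the one that matters. From now on $\kappa$ and $g$ are fixed, and constants may also depend on $g$ and on a degree bound $\Delta$.

\stm{Theorem 2 (universal bound).} Suppose that $|\mathbb N_a|\le\Delta$ for all $a$. Let $1\le k\le r$ and $\eps>0$. Outside an event of probability at most $CM\eps^{\beta_k}$, every campaign with $u\le A_{k-1}$ and $\eps(u)\le\eps$ satisfies $\mathcal C(u)\subset S(C\eps^{2/5})$.

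\medskip
The exceptional event depends only on the initial phases. The bound therefore covers a government that knows every opinion before it chooses $u$. The set $S(C\eps^{2/5})$ contains a vanishing fraction of the population as $\eps\to0$.

\pf We may assume that $\eps$ is small, so that $T_0>0$. If $k=1$, apply Lemma 1 to the smallest phase, which is $0$-pulled. For a large constant $C_1$, nobody is converted when $S(C_1\eps)$ is empty.

Let $k\ge2$. We show that a cascade leaves a trace of bounded size in the initial data. Put
\[
(n_1,n_2,n_3)=(2k,\lfloor3k/2\rfloor,k),\qquad (t_1,t_2,t_3)=(0,\,0.3\,T_0,\,T_0).
\]
By (\ref{mu}), $n_i-1\le3(k-1)\le3\mu/4$. Define an increasing barrier $b$ by $b(T_0)=\delta$ and
\[
\dot b=(\mu-n_i+1)b-\tfrac12g\kappa b^2\quad\text{on }[t_i,t_{i+1}],\quad i=1,2 .
\]
The calculation in Lemma 1(a) gives $\int_0^{T_0}b\le C$ and $b(t_i)\le4\delta\e^{-q_iT_0}$, where
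\[
q_3=0,\qquad q_2=0.7(\mu-n_2+1),\qquad q_1=q_2+0.3(\mu-n_1+1).
\]
For $0\le j<n_i$ set $p_{ij}=[q_i+(\mu-j)t_i/T_0]/\mu>0$, and let $\Sigma_i=\sum_jp_{ij}$. These numbers do not depend on the campaign. We have $\Sigma_3=\beta_k$, and direct calculation gives
\begin{align*}
\mu(\Sigma_1-\beta_k)&\ge k\,(\mu-2.8k+1.5),\\
\mu(\Sigma_2-\beta_k)&=\begin{cases}\frac k2(\mu-2.825k+1.55),&k\text{ even},\\[2pt]
\frac{k-1}2(\mu-2.825k+1.275),&k\text{ odd}.\end{cases}
\end{align*}
Since $\mu>4.1(k-1)$, it follows that
\begin{equation}
\Sigma_1>\beta_k,\qquad\Sigma_2>\beta_k .\label{excess}
\end{equation}

A \emph{witness of type $i$} is a list of distinct agents $c_0,\dots,c_{n_i-1}$ with $y_{c_j}(0)\le C_1\eps^{p_{ij}}$, all reachable from one agent by directed paths of length at most $2k$. Here a directed path steps from an agent to one of its neighbors. A witness of type $i$ exists with probability at most $CM\eps^{\Sigma_i}$. The exceptional event is that some witness exists.

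Let $L(t)=\{a:y_a(t)<b(t)\}$. Say that stage $i$ is \emph{sparse} if no agent has $n_i$ or more neighbors in $L(t_i)$. If stage $i\le2$ is sparse, then $L$ is nonincreasing on $[t_i,t_{i+1}]$. Indeed, the smallest phase outside $L(t_i)$ is $(n_i-1)$-pulled, so by (\ref{logistic}) it stays at or above $\xi+b$. This gives $L(s)\subset L(t_i)$ for every $s$ in the interval, and the argument can be restarted at $s$.

Suppose that some stage is not sparse, and let $i$ be the first one. Then $L$ is nonincreasing on $[0,t_i]$, and some agent $a$ has $n_i$ neighbors in $L(t_i)$. Let $W(a)$ be the set of endpoints of directed paths of positive length that start at $a$ and afterwards stay in $L(0)$. If $|W(a)|\ge2k$, its first $2k$ members in breadth-first order form a witness of type 1.

Otherwise all of $W(a)$ is reachable within $2k$ steps. For $j<n_i$, let $y_{(j)}(t)$ be the $(j+1)$th smallest value of $y_c(t)$ on $W(a)$. It is below $b(t)$ throughout $[0,t_i]$. Any strictly lower neighbor of an agent that realizes it thus lies in $L(t)\subset L(0)$, and hence in $W(a)$. There are at most $j$ such neighbors, so $\xi+y_{(j)}$ is $j$-pulled on $[0,t_i]$. By Lemma 1(a) and (\ref{clock}),
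\[
y_{(j)}(0)\le2b(t_i)\e^{-(\mu-j)t_i}\le C_1\eps^{p_{ij}}
\]
if $C_1$ is large. The $n_i$ initially lowest members of $W(a)$ therefore form a witness of type $i$.

If there is no witness, all three stages are sparse. The smallest phase outside $L(T_0)$ is then $(k-1)$-pulled, and Lemma 1(b) gives $\mathcal C(u)\subset L(T_0)\subset L(0)$. Finally $q_1/\mu>\beta_k/(2k)>2/5$, so $L(0)\subset S(C\eps^{2/5})$. \eop

We turn to the groups that attain this bound. A \emph{$k$-chain} is a list of distinct agents $a_0,\dots,a_{k-1}$, each of whom listens to all the earlier ones. In an undirected network it is an ordered $k$-clique. For $k\le r$, the \emph{isolated chain} is the system
\begin{equation}
\dot\vt_j=F(t,\vt_j)-\sum_{0\le i<j}P(\vt_j-\vt_i),\qquad
\theta_*<\vt_0(0)<\dots<\vt_{k-1}(0),\label{chain}
\end{equation}
with absorption at $0$. We call $\vt_{k-1}$ its \emph{top}.

Put $\vt_{-1}=\xi$. Then $\vt_{j-1}$ solves the same scalar equation as $\vt_j$, so the order is preserved. On $[0,T]$ the gaps $d_j=\vt_j-\vt_{j-1}$ obey
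\begin{align}
\frac{d}{dt}\ln d_j&=\frac1{d_j}\int_{\vt_{j-1}}^{\vt_j}\Big[g\kappa\cos z-\sum_{0\le i<j}\cos(z-\vt_i)\Big]dz\nonumber\\
&=\mu-j+H_j(w,d_0,\dots,d_j),\label{gaps}
\end{align}
where $H_j$ is bounded and Lipschitz and vanishes at the origin. Thus the $j$th gap opens at the reduced rate $\mu-j$. This is the source of the exponents $\beta_k$.

\stm{Lemma 2.} (a) Suppose that phases $\theta_0,\dots,\theta_{k-1}$ satisfy the equations in (\ref{chain}) with $\le$ wherever they are positive, as those of a chain in any network do. If $\theta_j(0)\le\vt_j(0)$ for all $j$, then $\theta_j\le\vt_j$ for as long as $\vt_{k-1}\le\pi/2$.

(b) There is $s_*>0$ such that, for every campaign, an isolated chain with $d_j(0)\le s_*\eps(u)^{1-j/\mu}$ for all $j$ stays below $\pi/2$ and is entirely converted.

\pf For (a), use induction on $j$. Since $P$ is nondecreasing on $(-\infty,\pi/2]$, the function $\vt_j$ is a supersolution of $\dot z=F(t,z)-\sum_{i<j}P(z-\theta_i)$, and $\theta_j$ is a subsolution.

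For (b), let $\eta=\min(\theta_*,\pi/2-\theta_*)/(2r)$. As long as $d_j(t)\le\eta\e^{-(\mu-j)(T-t)}$ for all $j$, the integrals of $|H_j|$ are bounded by a constant. Then $d_j(t)\le Cs_*\e^{-(\mu-j)(T-t)}$ by (\ref{gaps}) and (\ref{clock}). For small $s_*$ the assumed bounds therefore persist up to $T$. The top stays below $\pi/2$, and it is below $\theta_*$ at time $T$. \eop

The next lemma says that the fate of a chain depends on a weak campaign only through its effort.

\stm{Lemma 3.} There are disjoint open sets $K,E\subset(0,\infty)^r$, depending only on $\kappa$ and $g$, such that $K$ is bounded and nonempty, $K\cup E$ has full measure, and the following holds. Given compact sets $K'\subset K$ and $E'\subset E$, there are $\alpha,\tau'>0$ such that, for every campaign $u\le\alpha$, the isolated $r$-chain with
\[
d_j(0)=s_j\,\eps(u)^{1-j/\mu}
\]
stays below $\pi/2$ and is entirely converted if $s\in K'$, and has top at least $\pi/2$ on $[T+\tau',\infty)$ if $s\in E'$. For $r=1$ we have $K=(0,1)$.

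\pf Let $\|u\|_\infty\to0$, so that $\eps=\eps(u)\to0$. Use the time $\sigma=t-T_\eps$, where $T_\eps=\mu^{-1}\ln(1/\eps)=T+O(1)$. By (\ref{clock}), $w\le C\e^{\mu\sigma}$. The functions $w$ are uniformly Lipschitz. Each subsequential limit solves the equation with $u=0$ and, again by (\ref{clock}), is asymptotic to $\e^{\mu\sigma}$ as $\sigma\to-\infty$. The positive solutions of this autonomous scalar equation are time translates of one another. So the limit is unique, and $w$ converges locally uniformly.

By (\ref{gaps}), the functions $l_j=\ln d_j-(\mu-j)\sigma$ solve
\[
l_j(\sigma)=\ln s_j+\int_{-T_\eps}^{\sigma}H_j\Big(w,\big(\e^{l_i+(\mu-i)\sigma'}\big)_{i\le j}\Big)\,d\sigma' ,
\]
where we set the integrand to zero before $-T_\eps$. For bounded $l$ and $\sigma'\le0$, the integrand and its Lipschitz constant in $l$ are $O(\e^{3\mu\sigma'/4})$. Hence, for $\sigma_0$ negative enough, the right side is a contraction of the unit ball about $\ln s$ in the supremum norm on $(-\infty,\sigma_0]$. This is uniform in $u$, locally uniform in $s$, and includes the limiting equation with $T_\eps=\infty$.

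By dominated convergence the fixed points converge when $\|u\|_\infty\to0$ and $s$ converges. After $\sigma_0$ we use continuous dependence for (\ref{chain}). The chain therefore converges locally uniformly to a solution $\vt^s$ of the equations with $u=0$. This solution is continuous in $s$ and has $d_j\sim s_j\e^{(\mu-j)\sigma}$ at $-\infty$. Its component $\vt^s_j$ depends only on $s_0,\dots,s_j$.

Let $K$ be the set of $s$ for which the top of $\vt^s$ falls below $\theta_*$, and $E$ the set for which it exceeds $\pi/2$. Both are open. They are disjoint, because for $u\le A_{r-1}$ a top that reaches $\pi/2$ never falls below it. The assertions about $K'$ and $E'$ follow from this remark, the convergence just proved and compactness.

Each $\vt_j$ is $j$-pulled. If the top is converted and $u$ is small, Lemma 1(b) gives $\vt_j(T_0)-\xi(T_0)<\delta$ for all $j$. Lemma 1(a) then gives $s_j\le C$, so $K$ is bounded.

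Suppose that $s\notin K\cup E$, and let $j$ be the first unconverted index of $\vt^s$. Once its predecessors are absorbed, $\dot\vt_j=(g\kappa-j)\sin\vt_j-g$. On $(0,\pi/2]$ the right side has a single zero. It is negative below that zero and positive above it, including at $\pi/2$. So $\vt_j$ must sit at the zero. Given $s_0,\dots,s_{j-1}$, this happens for at most one $s_j$, since distinct solutions of a scalar equation do not meet. By Fubini's theorem $K\cup E$ has full measure.

By Lemma 2(b), $E$ misses $(0,s_*)^r$, so $K$ is nonempty. For $r=1$ we have $\vt_0^s=\theta_*+(s-1+o(1))\e^{\mu\sigma}$ at $-\infty$, which gives $K=(0,1)$. \eop

Let $N$ be the number of $r$-chains of the network. Call a sequence of networks with $M\to\infty$ \emph{receptive} if its in-degrees and out-degrees are bounded, $\liminf N/M>0$, and all but $o(M)$ of its $r$-chains are contagious. When $r=1$, every strongly connected sequence of bounded degree is receptive.

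For a general example, take the torus $(\mathbb Z/n)^d$ with $d\le3$ and $n\to\infty$, and join sites at sup-distance at most $\ell$. Then $\nu=(2\ell+1)^d-1\le8\ell(\ell+1)^{d-1}$. For every $\lambda_o$ we have $g(\kappa-1)<\nu/9$, so $r\le\ell(\ell+1)^{d-1}$. An $r$-chain lies in a cube of $(\ell+1)^d$ mutual neighbors, and it converts that cube. A cube shares $\ell(\ell+1)^{d-1}$ sites with each of its unit translates, and converts them in turn. These lattices are therefore receptive for every $\lambda_o$ allowed by our standing assumptions.

\stm{Theorem 3 (limit law).} Let $\gamma=|K|/(\pi-\theta_*)^r$, a positive constant that depends only on $\kappa$ and $g$. Consider a receptive sequence, fix $x>0$, define $\eps_M$ by $\gamma N\eps_M^\beta=x$, and let $\alpha_M\to0$.

(a) With probability at least $1-\e^{-x}-o(1)$, every campaign with $u\le\alpha_M$ and $\eps(u)\ge\eps_M$ converts all agents.

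(b) With probability at least $\e^{-x}-o(1)$, every campaign with $u\le\alpha_M$ and $\eps(u)\le\eps_M$ satisfies $\mathcal C(u)\subset S(C\eps_M^{2/5})$.

In particular, for any sequence of campaigns with $\|u\|_\infty\to0$,
\begin{equation}
\Pr[\mathcal C(u)=V]=1-\exp\big[-\gamma N\eps(u)^{\beta}\big]+o(1).\label{law}
\end{equation}

\pf Write $\eps=\eps_M$, and note that $M\eps^\beta=O(1)$. The \emph{scaled gaps} of an $r$-chain are
\[
s_j=\big[\theta_{a_j}(0)-\theta_{a_{j-1}}(0)\big]\big/\eps^{1-j/\mu},\qquad\theta_{a_{-1}}(0)\equiv\theta_* .
\]
For a bounded Borel set $Q\subset(0,\infty)^r$ and small $\eps$, they lie in $Q$ with probability $|Q|\eps^\beta/(\pi-\theta_*)^r$.

We use the following Poisson approximation \cite{AGG}. Suppose that each event $G_i$ is independent of the family of events indexed outside a set $B_i\ni i$. Then the probability that none occurs differs from $\exp(-\sum_i\Pr G_i)$ by at most
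\[
\sum_i\sum_{j\in B_i}\Pr G_i\Pr G_j+\sum_i\sum_{j\in B_i\setminus\{i\}}\Pr(G_i\cap G_j).
\]
A chain meets boundedly many others. Two orderings of the same agents cannot both have positive gaps. Two chains on different sets both have scaled gaps in $Q$ with probability $O(\eps^{\beta+3/4})$, since an additional agent must have $y(0)\le C\eps^{3/4}$. Hence
\begin{equation}
\Pr[\text{no $r$-chain has scaled gaps in }Q]\to\e^{-x|Q|/|K|}.\label{poisson}
\end{equation}
The same holds if only contagious chains are counted.

To prove (a), fix a compact $K'\subset K$ and suppose that a contagious chain has scaled gaps $s\in K'$. If $\eps(u)\ge\eps$, it starts below the isolated chain with gaps $s_j\eps(u)^{1-j/\mu}$. By Lemmas 3 and 2(a) it is converted for large $M$, and then so is everyone. Now apply (\ref{poisson}) and let $|K'|\uparrow|K|$.

To prove (b), let $Q=(0,C_1]^r$, with $C_1$ as in the proof of Theorem 2, and fix a compact $E'\subset E$. We can make $|Q\setminus E'|$ smaller than any number above $|K|$. By (\ref{poisson}), it suffices to prove the inclusion in (b), up to probability $o(1)$, on the event that no chain has scaled gaps in $Q\setminus E'$.

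For $r=1$ the smallest phase is an isolated chain. Its scaled gap either exceeds $C_1$ or lies in $E'$. By Lemma 1 in the first case, and Lemmas 3 and 2(a) in the second, nobody is converted.

Let $r\ge2$, and use the notation of the proof of Theorem 2 with $k=r$. Distances now ignore the direction of links. Take $\tau'$ from Lemma 3 and put $T_1=T+\tau'$. Choose $\eta\in(0,\pi/2)$ and an integer $D\ge2r$ such that
\begin{equation}
g\kappa\cos\eta>g+r-1,\qquad \pi\,\frac{[(g\kappa+\Delta)(\tau+\tau')]^D}{D!}<\eta .\label{choice}
\end{equation}
For any fixed $C_2$, the following hold with probability $1-o(1)$.

(i) There is no witness of type 1 or 2.

(ii) No witness of type 3 has a further agent of $S(C\eps^{2/5})$ within distance $2D+2$.

(iii) No witness of type 3 has $\prod_jy_{c_j}(0)\le C_2\eps^{\beta+1/\mu}$.

Indeed, (i) follows from (\ref{excess}). The failure probabilities of (ii) and (iii) are $O(M\eps^{\beta+2/5})$ and $O(M\eps^{\beta+1/\mu}|\ln\eps|^{r-1})$. The rest of the proof is deterministic and applies to every campaign in (b).

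\emph{Step 1: every potential nucleus is a chain.} By (i), $L$ is nonincreasing on $[0,T_0]$. Suppose that $a$ has at least $r$ neighbors in $L(T_0)$. Then $W(a)$ contains a witness of type 3 and has diameter at most $4r$. By (ii) it consists of exactly $r$ agents, so $W(a)=\mathbb N_a\cap L(T_0)$. Call such a set a \emph{nucleus}.

On $[0,T_0]$ the members of a nucleus $W$ are pulled only by one another. Let $j_c(t)$ count the strictly lower neighbors of $c\in W$. As in (\ref{logistic}),
\[
\frac d{dt}\sum_{c\in W}\ln y_c\ge r\mu-\sum_{c\in W}j_c(t)-\tfrac12rg\kappa\,b(t).
\]
If $\sum_cj_c\le r(r-1)/2-1$ throughout, integration gives $\prod_cy_c(0)\le C\e^{-(\mu\beta+1)T_0}$. This contradicts (iii) for large $C_2$. So at some time the phases of $W$ are distinct and $W$, in increasing order, is a chain. While this order holds, $W$ obeys (\ref{chain}). By (\ref{gaps}), its gaps cannot close in either direction of time. Thus $W$ moves as an isolated chain on all of $[0,T_0]$.

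Its scaled gaps lie in $Q$, and hence in $E'$. Let $\vt$ be the isolated chain with the initial phases of $W$, continued for all time. Since $\eps(u)\le\eps$, Lemmas 3 and 2(a) give $\vt_{r-1}(T_1)\ge\pi/2$.

\emph{Step 2: the rest of the network does not complete a nucleus.} Let $U=V\setminus L(T_0)$, and let $U'$ consist of $U$ and the top agent of every nucleus. We claim that $\theta_o(T_1)\ge\pi/2-\eta$ for each $o\in U'$. We assign reference phases $\zeta_a(t)$, for $t\ge T_0$, to the agents within distance $D+1$ of $o$.

If no nucleus meets this ball, put $\zeta_a=\xi$ for $a\notin U$ and $\zeta_a=z$ for $a\in U$. Here $z(T_0)=\xi(T_0)+\delta$, and $\dot z=F(t,z)-(r-1)\sin(z-\xi)$ until $z$ reaches $\pi/2$, where it is held. By Lemma 1(b), $z(T_1)=\pi/2$. In this case every agent within distance $D$ of $o$ has at most $r-1$ neighbors outside $U$.

If a nucleus meets the ball, then by (ii) the ball contains no other agent of $L(T_0)$. Give the $j$th member of the nucleus the reference $\min(\vt_j,\pi/2)$, and give every other agent $\min(\vt_{r-1},\pi/2)$.

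In both cases $\zeta_a(T_0)\le\theta_a(T_0)$ and $\zeta_o(T_1)=\pi/2$. Also $F(t,\pi/2)\ge r-1$ for large $M$. Hence every $a$ within distance $D$ of $o$ satisfies
\[
\dot\zeta_a\le F(t,\zeta_a)-\sum_{c\in\mathbb N_a}P(\zeta_a-\zeta_c)\quad\text{wherever }\zeta_a>0 .
\]
Let $\rho_a=\max(\zeta_a-\theta_a,0)$. Where $\rho_a>0$ we have $\theta_a<\zeta_a\le\pi/2$, and so $P(\theta_a-\theta_c)\le P(\zeta_a-\zeta_c)+\rho_c$. It follows that
\[
\dot\rho_a\le g\kappa\rho_a+\sum_{c\in\mathbb N_a}\rho_c,\qquad\rho_a(T_0)=0 .
\]
Iterate the integral form of this inequality $D$ times, starting from $o$, and use $\rho_c\le\pi$. By (\ref{choice}) we get $\rho_o(T_1)<\eta$, as claimed.

Every agent has at most $r-1$ neighbors outside $U'$, so the smallest phase in $U'$ is $(r-1)$-pulled. By (\ref{choice}), $F(t,\pi/2-\eta)>r-1$ for large $M$. That phase therefore stays at or above $\pi/2-\eta$ after $T_1$. Hence $\mathcal C(u)\subset L(T_0)\subset S(C\eps^{2/5})$, which proves (b). Equation (\ref{law}) follows from (a) and (b) along subsequences on which $\gamma N\eps(u)^\beta$ converges in $[0,\infty]$. \eop

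We can now treat the periodic campaign $u(t)=A\sin^2(\omega t/2)$ of \cite{N20}. Its effort is
\begin{equation}
\eps=\frac{A}{2\sqrt{\kappa^2-1}}\,\frac{\omega^2}{\mu^2+\omega^2}.\label{sin}
\end{equation}
Let $A_c(\omega)$ be the infimum of the amplitudes $A\in(0,1]$ that convert all agents.

\stm{Theorem 4 (dependence on frequency).} Consider a receptive sequence and frequencies $\omega=\omega_M>0$.

(a) If $\omega M^{1/(2\beta)}\to\infty$, in particular if $\omega$ is fixed, then
\[
A_c(\omega)=2\sqrt{\kappa^2-1}\,\Big(1+\frac{\mu^2}{\omega^2}\Big)\Big(\frac{X_M}{\gamma N}\Big)^{1/\beta},
\]
where $X_M$ converges in distribution to an exponential variable of mean one.

(b) Let $0\le k<r$. Suppose that $\omega M^{1/(2\beta_{k+1})}\to0$ and, if $k\ge1$, that $\omega M^{1/(2\beta_k)}\to\infty$. Then $A_c(\omega)\to\kappa-1-k/g$ in probability.

\pf In (a), the amplitude that has effort $\eps_M$ in (\ref{sin}) tends to zero for each $x$. Theorem 3 gives $\Pr(X_M\le x)\ge1-\e^{-x}-o(1)$ and $\Pr(X_M\ge x)\ge\e^{-x}-o(1)$, as required.

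In (b), every amplitude has effort $O(\omega^2)$, and $M\omega^{2\beta_{k+1}}\to0$. Theorem 2, with $k+1$ in place of $k$, shows that with probability tending to one all amplitudes $A\le A_k$ fail.

Now fix $A\in(A_k,1]$. Around each crest, $u\ge(A+A_k)/2$ for a time of order $1/\omega\to\infty$. By (\ref{push}), each crest converts every agent that already has $k$ converted neighbors. This settles $k=0$.

For $k\ge1$, the degree bound lets us choose at least $M/C$ disjoint contagious $r$-chains. The first $k$ agents of each satisfy the hypothesis of Lemma 2(b) with probability at least $\omega^{2\beta_k}/C$, independently. Since $M\omega^{2\beta_k}\to\infty$, with probability tending to one some such group is converted. The other members of its chain listen to all $k$ of them and are converted at a later crest. The chain is contagious, so everyone follows. \eop

As an illustration, take the square lattice with $\kappa=1.12282$ and $g=\nu/2$. For $\nu=8$, $24$ and $48$ neighbors we have $r=1$, $2$ and $3$. At a fixed frequency the critical amplitude then decays as $M^{-1}$, $M^{-0.544}$ and $M^{-0.363}$. Independent seeds would give $M^{-1/2}$ and $M^{-1/3}$ in the last two cases.

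We have analyzed the interacting phase equations for $1<\kappa\le9/8$ and $g(\kappa-1)\notin\mathbb Z$. When $r=1$, on strongly connected networks of bounded degree, Theorem 4 confirms the $1/M$ law of \cite{N20} and gives its distribution, with $\gamma=1/(\pi-\theta_*)$. It also accounts for the crossover at $\omega\sim M^{-1/2}$ found there numerically. When $r\ge2$ the most conservative voter no longer decides the outcome. By Theorems 1 and 2, a weak campaign with $M^{-1}\ll\eps\ll M^{-1/\beta}$ converts that voter but only a vanishing fraction of the society, with high probability on every network of bounded degree. We have not determined the exact exponent on networks that are not receptive, nor the behavior at the edges of the steps in Theorem 4(b).

To summarize, on receptive networks the chance that a weak campaign succeeds depends, for given $\kappa$ and $g$, only on the number of $r$-chains and on the effort $\eps(u)$. High frequencies help in (\ref{sin}) because the campaign starts from zero, so that a faster one spends earlier. For $u=A\cos^2(\omega t/2)$ the numerator $\omega^2$ becomes $2\mu^2+\omega^2$, and slower campaigns are cheaper. If the cost is $\int u^2\,dt$, the Cauchy--Schwarz inequality shows that the cheapest way to supply a given effort is a single launch that decays as $\e^{-\mu t}$.

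\end{document}
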